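# FAST: a short self-contained proof of the feasibility guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FAST algorithm of Carè et al. (2011) solves a convex program with $d$ variables and $N_1\ge d$ sampled constraints, and then moves the solution towards a robustly feasible point until $N_2$ fresh constraints are met. Its feasibility guarantee was obtained by combining the theorem of Campi and Garatti (2008) with a separate analysis of the second stage. We give a simpler proof under the original assumptions: independent sampling, closed convex constraints, and sample programs with a unique solution and a feasible set with nonempty interior. The guarantee follows from a single inequality, used once in dimension $d$ and once in dimension one. We also prove that inequality, degenerate problems included, in three short steps that use neither support constraints nor Helly's theorem.

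*Keywords:* scenario approach, convex optimization, randomized method, degeneracy, sample complexity.

## 1. INTRODUCTION

In an uncertain convex program, a cost $c^Tx$ is minimized over a closed convex set $\mathcal X_\delta\subseteq\mathbb R^d$ that depends on a random parameter $\delta\in\Delta$ with law $\mathbb P$. The scenario approach of Calafiore and Campi (2005) draws independent copies $\delta^{(1)},\dots,\delta^{(N)}$ of $\delta$ and computes the solution $x_N^*$ of the *sample program*

$$
\mathrm{SP}_N:\quad \min_x\ c^Tx\quad\text{subject to: } x\in\bigcap_{i=1}^N\mathcal X_{\delta^{(i)}}. \tag{1}
$$

Campi and Garatti (2008) found the sharp bound on the probability that $x_N^*$ violates more than a fraction $\epsilon$ of all the constraints. At fixed confidence, it calls for a sample size of order $d/\epsilon$. When a point satisfying every constraint is known, FAST lowers this to order $d+1/\epsilon$ by adding a *detuning* stage, see Carè et al. (2011) and the journal version, Carè et al. (2014).

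The proof in Carè et al. (2011) has two layers. The upper layer treats detuning. It introduces a random half-line of bad points, characterizes failure through the intersections of this half-line with the constraints, and approximates it by closed half-lines. The lower layer, which is quoted, is the theorem of Campi and Garatti (2008). That theorem is proved first for fully-supported problems, then extended by means of "ball-solutions", and finally carried over to degenerate problems by randomly translating the constraints ("heating") and passing to a limit ("cooling").

Shorter arguments for the lower layer are known for non-degenerate problems, in which the support constraints alone determine the solution. One pads the support set to size $d$ with random labels and identifies a distribution from its moments, see Calafiore (2010, 2026a). The FAST theorem, however, allows degeneracy, and this is a real obstacle. Calafiore (2026b) shows that the bound with $k$ in place of $d$ can fail if one only knows that $k$ constraints always suffice to determine the solution.

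This paper proves the FAST theorem at full strength, with the upper layer reduced to a few lines and the lower layer to about a page.

### 1.1 Idea behind the proof

Once the first sample is fixed, detuning is itself a sample program in one variable. Moreover, detuning cannot increase the violation. FAST can therefore fail only if two sample programs fail in succession, and the two bounds multiply.

To prove the bound for a sample program, we enlarge each constraint by a small random radius. Since $d$ coordinates cannot be tuned to match $d+1$ independent radii, at most $d$ constraints are then active at any point. Hence the $d$ constraints with the least slack at the solution determine it, and a count by symmetry gives the bound.

### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 recalls the algorithm, states the theorem and compares the proof with earlier ones. Section 4 contains the whole proof, and Section 5 illustrates it on a degenerate problem.

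## 2. BACKGROUND MATERIAL ON THE SCENARIO APPROACH

All sets $\mathcal X_\delta$ are closed and convex. The hypothesis of Carè et al. (2011) is the following.

**Assumption 1.** For each nonempty finite $F\subseteq\Delta$, the set $\bigcap_{\delta\in F}\mathcal X_\delta$ has nonempty interior, and $c^Tx$ has exactly one minimizer on it. $\ast$

**Definition 2** (violation probability). For $x\in\mathbb R^d$, let $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. $\ast$

For $n\ge d$ and $\epsilon\in[0,1]$, we write

$$
B_\epsilon^{n,d}:=\sum_{i=0}^{d-1}\binom ni\epsilon^i(1-\epsilon)^{n-i}
= d\binom nd\int_\epsilon^1 w^{d-1}(1-w)^{n-d}\,\mathrm dw. \tag{2}
$$

The two expressions agree because both vanish at $\epsilon=1$ and the derivative of the sum telescopes to $-d\binom nd\epsilon^{d-1}(1-\epsilon)^{n-d}$. Note that $B_0^{n,d}=1$.

*Measurability.* Call a family of constraints *measurable* if $\delta\mapsto\operatorname{dist}(x,\mathcal X_\delta)$ is measurable for every $x$. This makes the minimizers below measurable (Rockafellar and Wets (1998), Chapter 14). It adds no hypothesis to the FAST theorem. Indeed, the sets we use are either convex with nonempty interior or intervals $[a,1]$, so each is the closure of its rational points. The distance is then a countable infimum, which is measurable as soon as the events in Definition 2 are.

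## 3. FAST

### 3.1 FAST algorithm

- INPUT: $\epsilon,\beta\in(0,1)$, a point $\bar x\in\bigcap_{\delta\in\Delta}\mathcal X_\delta$, and an integer $N_1\ge d$.

1. Let $N_2$ be the least nonnegative integer with
$$
N_2\ge\frac{\ln\beta-\ln B_\epsilon^{N_1,d}}{\ln(1-\epsilon)},\qquad\text{that is,}\qquad(1-\epsilon)^{N_2}B_\epsilon^{N_1,d}\le\beta. \tag{3}
$$
2. Draw $\delta^{(1)},\dots,\delta^{(N_1+N_2)}$ independently from $\mathbb P$.
3. Compute $x^*_{N_1}$ from the first $N_1$ draws.
4. With $\hat x[\alpha]=(1-\alpha)x^*_{N_1}+\alpha\bar x$, find a solution $\alpha^*$ of the detuning problem
$$
\min_{\alpha\in[0,1]}c^T\hat x[\alpha]\quad\text{subject to: }\hat x[\alpha]\in\bigcap_{i=N_1+1}^{N_1+N_2}\mathcal X_{\delta^{(i)}}. \tag{4}
$$

- OUTPUT: $x^*=\hat x[\alpha^*]$.

**Theorem 3** (Carè et al. (2011)). Under Assumption 1, and with the inputs above,

$$
\mathbb P^{N_1+N_2}\{V(x^*)>\epsilon\}\ \le\ (1-\epsilon)^{N_2}B_\epsilon^{N_1,d}\ \le\ \beta. \qquad\ast
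$$

### 3.2 Discussion

**What any proof must contain**

If $\beta=B_\epsilon^{N_1,d}$, then $N_2=0$ and $x^*=x^*_{N_1}$. Theorem 3 thus includes the bound of Campi and Garatti (2008) for every problem with a robustly feasible point. For this reason we prove that bound, as Proposition 4, instead of quoting it.

**What is simplified**

- Detuning needs no probability estimate of its own. The half-line, the characterization of the failure event and the approximating sets all disappear.
- Fully-supported, non-degenerate and degenerate problems are treated together. One short lemma replaces support constraints, the Helly-type bound on their number, and ball-solutions or padding.
- The perturbation is one scalar per constraint, and it only enlarges the sets. The original solution therefore stays feasible, so the passage to the limit is short and needs no interior point. This is also what permits the second application, since the feasible set of (4) may be a single point.

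**What is borrowed**

The plan of perturbing, singling out $d$ constraints, solving a moment problem and taking a limit is due to Campi and Garatti (2008). Our ranking by slack is a scalar counterpart of their ball-solution, and it serves the same purpose as the labels of Calafiore (2010, 2026a). Perturbing right-hand sides to remove degeneracy is classical, see Charnes (1952) and, for almost-everywhere statements, Spingarn and Rockafellar (1979). The quadratic term used below is Tikhonov regularization. For $d=1$, Proposition 4 is essentially the tolerance bound of Wilks (1941).

The statement of Proposition 4 is not new. According to Calafiore (2026b, Section 1.2 and reference [40]), Zhang and Yang have already removed the interior condition from the classical bound. We know their work only through that account, so the comparison above does not cover their proof.

## 4. PROOF OF THEOREM 3

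The proof rests on the following statement, which does not require Assumption 1.

**Proposition 4.** Let $\{\mathcal X_\delta\}$ be a measurable family of closed convex sets in $\mathbb R^d$, any finitely many of which have a common point. Let $N\ge d$, and suppose that $\mathrm{SP}_N$ has a unique solution for every sample. Then, for all $\epsilon\in(0,1)$,

$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_\epsilon^{N,d}. \qquad\ast
$$

We first deduce the theorem and then prove the proposition.

### 4.1 Applying the proposition twice

Every $\mathcal X_\delta$ is convex and contains $\bar x$, so it contains $x^*$ whenever it contains $x^*_{N_1}$. Hence $V(x^*)>\epsilon$ can occur only on the event $E=\{V(x^*_{N_1})>\epsilon\}$. By Proposition 4, $E$ has probability at most $B_\epsilon^{N_1,d}$.

Fix a first sample in $E$. Then $x^*_{N_1}\ne\bar x$, so $c^T\bar x>c^Tx^*_{N_1}$ by uniqueness. Problem (4) therefore minimizes $\alpha$ over the intersection of $N_2$ independent copies of

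$$
\{\alpha\in[0,1]:\hat x[\alpha]\in\mathcal X_\delta\},
$$

a compact interval containing $1$. This is a sample program in one variable with a unique solution, and the violation probability of $\alpha^*$ is $V(x^*)$. By Proposition 4 again, the conditional probability of $V(x^*)>\epsilon$ is at most $B_\epsilon^{N_2,1}=(1-\epsilon)^{N_2}$. (For $N_2=0$ this bound is trivial.) Multiplying the two bounds and using (3) proves Theorem 3. $\square$

### 4.2 Proof of Proposition 4

**Step 1: the $d$ tightest constraints.** Let $(\delta^{(i)},u_i)$, $i\ge1$, be independent pairs, where $\delta^{(i)}$ has law $\mathbb P$ and $u_i$ is uniform on $[0,1]$ and independent of $\delta^{(i)}$. We write $\Pr$ and $\mathbb E$ for probability and expectation over these pairs, and $[n]=\{1,\dots,n\}$.

Fix $\eta>0$ and define the *slack* of constraint $i$ at $x$ by

$$
s_i(x)=\eta u_i-\operatorname{dist}(x,\mathcal X_{\delta^{(i)}}).
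$$

For a nonempty finite index set $I$, let

$$
y_I=\arg\min\{c^Tx+\eta\|x\|^2:\ s_i(x)\ge0\ \text{ for all } i\in I\},\qquad t_I=\max_{i\in I}s_i(y_I)\ge0.
$$

The minimizer exists and is unique, because the cost is coercive and strictly convex and the feasible set is nonempty, closed and convex. Call $I\subseteq[n]$ *critical in $[n]$* if $|I|=d$ and

$$
s_j(y_I)>t_I\quad\text{for all } j\in[n]\setminus I. \tag{5}
$$

**Lemma 5.** For each $n\ge d$, almost surely exactly one set $I$ is critical in $[n]$, and for this set $y_I=y_{[n]}$. $\ast$

*Proof.* If $I$ is critical, all $n$ slacks are nonnegative at $y_I$, so $y_I=y_{[n]}$. By (5), the members of $I$ then have strictly smaller slack at $y_{[n]}$ than all other indices. At most one set of size $d$ has this property.

For existence, we discard two events of probability zero.

(a) *Some $d+1$ slacks vanish at a common point.* Given the $\delta^{(i)}$, this requires the corresponding vector $(\eta u_i)_i\in\mathbb R^{d+1}$, which has a density, to lie in the image of $\mathbb R^d$ under the Lipschitz map $x\mapsto(\operatorname{dist}(x,\mathcal X_{\delta^{(i)}}))_i$. That image has zero volume: a unit cube splits into $k^d$ equal subcubes, each with an image of volume $O(k^{-d-1})$, and $k$ is arbitrary.

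(b) *$s_j(y_I)=t_I$ for some $I\subseteq[n]$ and $j\in[n]\setminus I$.* For each of the finitely many pairs $(I,j)$, this prescribes the value of $u_j$, which is uniform and independent of $(\delta^{(j)},y_I,t_I)$.

Now let $I$ consist of $d$ indices with the smallest slacks at $y_{[n]}$. Since (a) is excluded, all other slacks are positive at $y_{[n]}$, and hence near it. So $y_{[n]}$ is a local minimizer of the problem defining $y_I$, and convexity gives $y_I=y_{[n]}$. The choice of $I$ now yields (5) with $\ge$ in place of $>$, and equality is ruled out because (b) is excluded. $\square$

**Step 2: counting.** Let

$$
W=\Pr\{s_{d+1}(y_{[d]})\le t_{[d]}\mid\text{the first $d$ pairs}\}.
$$

Given the first $d$ pairs, the set $[d]$ is critical in $[n]$ with probability $(1-W)^{n-d}$. All subsets of size $d$ are equally likely to be critical, so Lemma 5 gives

$$
\binom nd\,\mathbb E\big[(1-W)^{n-d}\big]=1\qquad\text{for all } n\ge d. \tag{6}
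$$

By (2) with $\epsilon=0$, a variable with density $d\,w^{d-1}$ on $[0,1]$ satisfies the same equations. These equations fix the expectation of every polynomial and hence, by the Weierstrass approximation theorem, of every continuous function on $[0,1]$. Thus $W$ has density $d\,w^{d-1}$.

Put $V_\eta(x)=\mathbb P\{\delta:\operatorname{dist}(x,\mathcal X_\delta)>\eta\}$. A constraint at distance greater than $\eta$ has negative slack, so $V_\eta(y_{[d]})\le W$. Splitting according to which set is critical in $[N]$, and using symmetry and (2), we obtain

$$
\begin{aligned}
\Pr\{V_\eta(y_{[N]})>\epsilon\}
&=\binom Nd\Pr\{V_\eta(y_{[d]})>\epsilon\text{ and $[d]$ is critical in $[N]$}\}\\
&\le\binom Nd\,\mathbb E\big[\mathbb 1\{W>\epsilon\}(1-W)^{N-d}\big]=B_\epsilon^{N,d}.
\end{aligned}\tag{7}
$$

**Step 3: letting $\eta\to0$.** Fix the pairs $(\delta^{(i)},u_i)$ and write $z_\eta$ for $y_{[N]}$. Consider the continuous convex function

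$$
h(x)=\max\Big\{c^T(x-x_N^*),\ \max_{i\le N}\operatorname{dist}(x,\mathcal X_{\delta^{(i)}})\Big\}.
$$

It vanishes at $x_N^*$ and, by uniqueness of $x_N^*$, is positive elsewhere. Since $x_N^*$ is feasible for the problem defining $z_\eta$, we have $c^T(z_\eta-x_N^*)\le\eta\|x_N^*\|^2$. Also, $z_\eta$ is within distance $\eta$ of each of the $N$ sets. Hence $h(z_\eta)\to0$. On any sphere centred at $x_N^*$, $h$ has a positive minimum, and by convexity $h$ is at least that large outside the sphere. Therefore $z_\eta\to x_N^*$.

By the triangle inequality, and because the sets $\mathcal X_\delta$ are closed,

$$
V_\eta(z_\eta)\ \ge\ \mathbb P\{\delta:\operatorname{dist}(x_N^*,\mathcal X_\delta)>\eta+\|z_\eta-x_N^*\|\}\ \longrightarrow\ V(x_N^*).
$$

So $V(x_N^*)>\epsilon$ implies $V_\eta(z_\eta)>\epsilon$ for all small $\eta$. Fatou's lemma and (7) give

$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le\liminf_{k\to\infty}\Pr\{V_{1/k}(z_{1/k})>\epsilon\}\le B_\epsilon^{N,d}. \qquad\square
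$$

## 5. AN EXAMPLE

Take $d=1$, $c=1$, $\mathcal X_\delta=[\delta,\infty)$ and $\bar x=1$, where $\delta=1$ with probability $p\in(\epsilon,1)$ and $\delta=0$ otherwise. Assumption 1 holds. The problem is degenerate, since either of two draws equal to $1$ determines the solution and neither is indispensable.

The enlarged constraints read $x\ge\delta^{(i)}-\eta u_i$, and their thresholds are almost surely distinct. For $\eta<1/2$, the critical set consists of the index of the largest threshold. The variable $W$ is the conditional probability that a fresh threshold is at least the first one. It is therefore uniform on $[0,1]$, as Step 2 asserts.

In the original problem, FAST returns $x^*=0$, with $V(x^*)=p$, if all $N_1+N_2$ draws are zero. Otherwise it returns $x^*=1$, with $V(x^*)=0$. The failure probability is $(1-p)^{N_1+N_2}$, which tends to the bound $(1-\epsilon)^{N_2}B_\epsilon^{N_1,1}$ of Theorem 3 as $p\downarrow\epsilon$.

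## REFERENCES

Calafiore, G.C. (2010). Random convex programs. *SIAM J. on Optimization*, 20(6), 3427–3464.

Calafiore, G.C. (2026a). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Calafiore, G.C. (2026b). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Calafiore, G.C. and Campi, M.C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102(1), 25–46.

Campi, M.C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. on Optimization*, 19(3), 1211–1230.

Carè, A., Garatti, S., and Campi, M.C. (2011). FAST: an algorithm for the scenario approach with reduced sample complexity. In *Proceedings of the 18th IFAC World Congress*, Milano.

Carè, A., Garatti, S., and Campi, M.C. (2014). FAST—Fast Algorithm for the Scenario Technique. *Operations Research*, 62(3), 662–671.

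Charnes, A. (1952). Optimality and degeneracy in linear programming. *Econometrica*, 20(2), 160–170.

Rockafellar, R.T. and Wets, R.J-B. (1998). *Variational Analysis.* Springer.

Spingarn, J.E. and Rockafellar, R.T. (1979). The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4(4), 425–430.

Wilks, S.S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1), 91–96.
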